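\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Uniqueness of Self--Consistent Linear Fits with\\[3pt]
Multiplicative Normalization Uncertainties}

\vspace{0.8cm}
{\bf Abstract}
\end{center}
\noindent
In the $t_0$-method the covariance matrix is computed from the result of the fit, so the result is defined by a nonlinear fixed point equation. We ask when this equation has only one solution. We consider linear fits, possibly with convex constraints, to independent experiments which each have one overall normalization uncertainty. We prove that a solution with $\chi^2<1/(s_1^2+s_2^2)$, where $s_1$ and $s_2$ are the two largest normalization uncertainties, is the only solution. The threshold does not depend on the number of data, parameters or experiments, nor on the additive uncertainties, and it is sharp when $s_1=s_2$. In the absence of inequality constraints the same condition makes the solution locally attracting. However, no bound on its $\chi^2$ ensures that the iteration started from $t_0=0$ finds it: the iteration can fall into a stable two-cycle. We give a modified iteration which, below the threshold and without inequality constraints, converges from every starting point. Finally, for diagonal additive errors, we determine which patterns of multiplicative uncertainty admit a uniqueness threshold independent of those errors.

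\tableofcontents

\section{Introduction}
\label{sec:intro}

Parton distributions and the hadronic contribution to the muon magnetic moment are both extracted from many data sets at once, at a precision where the treatment of normalization uncertainties matters. If these uncertainties are taken to be proportional to the measured values, the fit is biased downwards~\cite{dagos}. A standard remedy is the $t_0$-method of the NNPDF Collaboration~\cite{t0}. The uncertainties are taken to be proportional to a fixed theoretical prediction $t_0$, the fit is performed, and its result becomes the next $t_0$. A similar iteration had been used for lifetime averages~\cite{LMS}, and versions of it are used for $e^+e^-$ cross sections~\cite{BDDJ,KNT}.

One of the objections raised in Ref.~\cite{t0} against the competing methods is that their equations have several solutions. For a linear theory each step of the $t_0$-method has just one, because $t_0$ is frozen. But the result which is finally quoted is a fixed point of the iteration, and the fixed point equation is nonlinear. Could two analyses of the same data, with the same theory, both reach self--consistency and yet disagree?

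We know of no general answer. In Ref.~\cite{t0} convergence is supported by an order of magnitude estimate and by a parton fit, and later studies of the iteration are numerical~\cite{BDDJ,Lista}. In statistical language the fixed point equation is a quasi-likelihood, or generalized estimating, equation~\cite{Wed74,LZ}, and such equations can have multiple roots~\cite{SWY}. The classical uniqueness theorems rely on a concave log-likelihood~\cite{Wed76}, whereas the $t_0$ equations are in general not even a gradient. Global convergence results for moment equations assume a Jacobian which is nowhere singular~\cite{FZ}; this fails already for one measurement, since $(m-t)/(\sigma^2+s^2t^2)$ is not monotonic in $t$. For a related iteration, convergence is known with probability tending to one as the sample grows~\cite{JLW}. This does not tell us whether a given fit has a second solution.

Here we answer the question for linear fits, allowing convex constraints such as sum rules and positivity. For independent experiments with overall normalization uncertainties $s_1\ge s_2\ge\cdots$, we show that a self--consistent solution is the only one as soon as
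\be
\label{eq:main}
\chi^2<\frac{1}{s_1^2+s_2^2}\,,
\ee
and that for $s_1=s_2$ the right--hand side cannot be increased. The test uses only the fit in hand, and it excludes all other solutions, however distant. The $\chi^2$ in it may be replaced by the smaller quantity which measures the tension between experiments.

The plan is the following. In Sect.~\ref{sec:setup} we define the $t_0$ map, and in Sect.~\ref{sec:multiple} we exhibit multiple solutions in two simple models. In Sect.~\ref{sec:unique} we prove the criterion Eq.~(\ref{eq:main}), together with a second one which is checked experiment by experiment. In Sect.~\ref{sec:conv} we turn to the iteration: we bound its local rate, show that it can miss the unique solution, and give conditions under which two variants converge. General multiplicative uncertainties are treated in Sect.~\ref{sec:general}, and in Sect.~\ref{sec:app} we evaluate the criteria for uncertainties of realistic size.

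\section{The $t_0$ Map}
\label{sec:setup}

\subsection{Linear fits}

Let $m\in\RR^N$ be the data, $C$ the positive definite covariance matrix of the additive uncertainties, and $S$ the positive semidefinite covariance matrix of the relative, multiplicative ones. When the vector $t_0$ takes the value $A\in\RR^N$, the covariance matrix and the corresponding norm are
\be
V(A)=C+\diag(A)\,S\,\diag(A),\qquad \|x\|_A^2=x^\top V(A)^{-1}x .
\ee
The allowed predictions form a nonempty closed convex set $L\subset\RR^N$. For a theory linear in its parameters, with at most linear equality constraints, $L$ is an affine subspace. We then call the fit \emph{affine}, and write $L_0$ for the parallel linear subspace.

One step of the method sends $A$ to the point $F(A)\in L$ nearest to $m$ in the norm $\|\cdot\|_A$. The map $F$ is continuous in $A$ and $m$. In an affine fit it is also affine in $m$, so the mean over infinitely many Monte Carlo replicas gives the same map. A \emph{solution} is a point $T$ with $F(T)=T$. By convexity, $T\in L$ is a solution if and only if
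\be
\label{eq:sol}
p(T,T')\equiv (T'-T)^\top V(T)^{-1}(m-T)\le 0\qquad\hbox{for all }T'\in L,
\ee
and in an affine fit equality then holds. For any $T$, solution or not, we write $\chi(T)=\|m-T\|_T$.

We shall need to compare norms at different points. Denote the componentwise product by $\circ$, and let $\cA$ be the range of $S$, that is, the space of allowed relative shifts. Put $|x|_C^2=x^\top C^{-1}x$ and, for $\nu\in\cA$, $|\nu|_S^2=\nu^\top S^{-1}\nu$, the inverse being taken on $\cA$. The usual equivalence of covariance matrices and nuisance parameters~\cite{Stump} reads
\be
\label{eq:nuis}
\|x\|_A^2=\min_{\nu\in\cA}\big(|x-\nu\circ A|_C^2+|\nu|_S^2\big).
\ee
Call $\hat s$ a \emph{multiplier bound} if, for all $\mu,\nu\in\cA$ and $x\in\RR^N$,
\be
\label{eq:mult}
\nu\circ\mu\in\cA,\qquad |\nu\circ\mu|_S\le\hat s\,|\nu|_S|\mu|_S,\qquad |\nu\circ x|_C\le\hat s\,|\nu|_S|x|_C .
\ee
In this case, for all $A$ and $B$,
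\be
\label{eq:compare}
\|\nu\circ x\|_A\le\hat s\,|\nu|_S\|x\|_A,\qquad
\|x\|_A\le\big(1+\hat s\|A-B\|_A\big)\|x\|_B .
\ee
The first inequality follows on multiplying the optimal decomposition $x=w+\mu\circ A$ by $\nu$. For the second, rewrite the optimal decomposition $x=w+\mu\circ B$ as $(w+\mu\circ A)+\mu\circ(B-A)$. The first term has $A$-norm at most $\|x\|_B$, and the first inequality applies to the other, with $|\mu|_S\le\|x\|_B$. This way of comparing local norms is modelled on the theory of self--concordant functions~\cite{NN}.

\subsection{Normalization uncertainties}

Unless stated otherwise, the data come from $K$ independent experiments, each with any number of points and one overall normalization uncertainty $s_k\ge0$. Thus $V$ is block diagonal, with blocks
\be
\label{eq:blocks}
V_k(A)=C_k+s_k^2A_kA_k^\top ,
\ee
where $C_k$ is an arbitrary positive definite matrix, and $\chi^2=\sum_k\chi_k^2$. We order the experiments so that $s_1\ge s_2\ge\cdots$, take $s_2=0$ if $K=1$, and define
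\be
s_*^2=s_1^2+s_2^2 .
\ee
The shifts $\nu\in\cA$ are constant on each experiment, with $|\nu_k|\le s_k|\nu|_S$, so $s_1$ is a multiplier bound.

Multiplying the data and predictions of experiment $k$ by $C_k^{-1/2}$ preserves the form of Eq.~(\ref{eq:blocks}). In general arguments about independent experiments we therefore take $C_k=1$, and write $|x|$ and $x\cdot y$ for the Euclidean norm and scalar product. Then
\be
\label{eq:n}
r_k\equiv V_k(T)^{-1}(m_k-T_k)=m_k-n_kT_k,\qquad
n_k=\frac{1+s_k^2\,m_k\cdot T_k}{1+s_k^2|T_k|^2}\,.
\ee
Here $n_k=n_k(T)$ is the best--fit normalization of experiment $k$: it minimizes $|m_k-nT_k|^2+(n-1)^2/s_k^2$, and the minimum is $\chi_k^2(T)$. The curl of the vector field $r_k$ is proportional to $s_k^2\,m_k\wedge T_k$. So in general $r$ is not a gradient, as is common for quasi-scores of dependent data~\cite{MN}.

\subsection{Tension}
\label{sec:tension}

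In a large fit much of the $\chi^2$ is scatter within single experiments, and this plays no role in self--consistency. Let $H_k$ be the linear span of $\{T_k:T\in L\}$, and $\hat m_k$ the orthogonal projection of $m_k$ on $H_k$. For $A\in L$ the matrix $V_k(A)$ preserves $H_k$ and is the identity on its complement. Hence
\be
\label{eq:tension}
\|m-T\|_A^2=\|\hat m-T\|_A^2+\sum_k|m_k-\hat m_k|^2\qquad (A,T\in L).
\ee
Replacing $m$ by $\hat m$ thus changes neither the map $F$ on $L$ nor the $n_k$, and it lowers each $\chi_k^2$ by a constant. When $L$ is a linear subspace this constant is the best $\chi^2$ of experiment $k$ fitted alone. What remains is the measure of compatibility used in Ref.~\cite{MS}, which we call the tension. In Theorems~\ref{thm:main}, \ref{thm:each}, \ref{thm:rate} and~\ref{thm:grad} below, every $\chi^2$ may be replaced by the corresponding tension.

\section{Multiple Solutions}
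\label{sec:multiple}

\subsection{One quantity}

We begin with the model of Ref.~\cite{t0}, in which each experiment makes one measurement $m_k$ of the same quantity $t$. Then $F(t)=\langle m\rangle$, where the average has weights proportional to $1/(\sigma_k^2+s_k^2t^2)$.

\begin{proposition}
\label{prop:nine}
If $0<a\le m_k\le b$ for all $k$ and $b<9a$, there is exactly one solution, and the iteration converges to it from every starting value. The number $9$ cannot be increased.
\end{proposition}

\begin{proof}
We may assume $a<b$. The values of $F$ lie in $[a,b]$, and
\be
\label{eq:Fprime}
tF'(t)=-2\big\langle (m-F)\,g\big\rangle,\qquad g_k=\frac{s_k^2t^2}{\sigma_k^2+s_k^2t^2}\in[0,1].
\ee
The positive and negative parts of $m-F$ have the same average, which by convexity is at most $(b-F)(F-a)/(b-a)$. Dividing by $F$ and maximizing over $F$,
\[
\Big|\frac{d\ln F}{d\ln t}\Big|\le 2\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}<1 ,
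\]
so $F$ is a contraction of $[a,b]$ in the variable $\ln t$.

Now take $m_1=1$, $\sigma_1=0$, $m_2=b>9$, $s_2=0$ and $\sigma_2^2=xs_1^2$. The solutions satisfy $x=t^2(b-t)/(t-1)$. The right--hand side runs from $+\infty$ to $0$ on $(1,b)$, and its derivative at $t=3$ is $3(b-9)/4>0$. For suitable $x$ there are therefore three simple roots, and these persist for small $\sigma_1>0$.
\end{proof}

In this model only wildly inconsistent data cause trouble. Note however that Eq.~(\ref{eq:Fprime}) is of first order in the spread of the data. For $m_{1,2}=1\pm\Delta$, $s_1=\sigma_2=\Delta$, $s_2=0$ and $\sigma_1\to0$, the solution is $t=1$ and $F'(1)=-\Delta$, rather than the $O(\Delta^2)$ estimated in Ref.~\cite{t0}.

\subsection{More than one quantity}
\label{sec:pitchfork}

Suppose next that two experiments measure quantities related by a sum rule, so that $T=(1+u,1-u)$. Let $m_1=m_2=1-\epsilon$, $s_1=s_2=s$ and $\sigma_1^2=\sigma_2^2=xs^2$. The two weights are proportional to $x+(1\mp u)^2$, and the $t_0$ map becomes
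\be
\label{eq:pitch}
u\mapsto\frac{2\epsilon\,u}{1+x+u^2}\,.
\ee
The point $u=0$ is always a solution, with
\be
s_*^2\chi^2=\frac{4\epsilon^2}{1+x},\qquad F'(0)=\frac{2\epsilon}{1+x}\,.
\ee
If $2\epsilon>1+x$ it is unstable, and there are two more solutions $u=\pm\sqrt{2\epsilon-1-x}$, both stable. If $2\epsilon<-(1+x)$ it is again unstable, and there is a two-cycle. By taking $x$ small, either behaviour can be obtained with $s_*^2\chi^2$ as close to one as we please. We now show that no linear fit, whatever its size, loses uniqueness earlier than this one.

\section{Uniqueness}
\label{sec:unique}

\subsection{One experiment}
\label{sec:one}

We drop the index $k$ and treat the normalization as one more measurement, by adding a coordinate to the data and the predictions:
\be
M=(1/s,\,m),\qquad U=(1/s,\,T),\qquad e=(1,\,0).
\ee
Let $\Pi$ be the orthogonal projector on the complement of $U$. Since $V(T)^{-1}=1-TT^\top/|U|^2$,
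\be
\label{eq:lift}
x^\top V(T)^{-1}y=(0,x)\cdot\Pi\,(0,y).
\ee
The residual is therefore represented by
\be
\label{eq:R}
R=\Pi M=M-nU=\big((1-n)/s,\;r\big),\qquad |R|=\chi,\qquad n=1-s\,e\cdot R .
\ee
So $\chi$ is the distance of $M$ from the line through $U$. Experiments with $s=0$ are included throughout by taking the limit $s\to0$, in which $n\to1$, $R\to(0,m-T)$ and $\Pi(0,x)\to(0,x)$.

Consider now a second prediction $T'$, and mark the quantities belonging to it with a prime. We set
\be
\label{eq:pq}
p=p(T,T'),\quad q=p(T',T),\quad d=\|T-T'\|_{T'},\quad
\rho=\frac{|U|}{|U'|}=\sqrt{\frac{1+s^2|T|^2}{1+s^2|T'|^2}}\,.
\ee
The usual route to uniqueness would be to show that $p+q>0$. This fails when $T'$ is much larger than $T$. We use instead the combination $q+\theta p$, where $\theta$ is to be chosen later.

\begin{lemma}
\label{lem:key}
There is a real number $\tau$ with
\be
\label{eq:tau}
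\tau^2+(\rho-1)^2\le s^2d^2
\ee
such that, for every real $\theta$, there is a vector $Z$ satisfying
\be
\label{eq:key}
q+\theta p=d^2+R\cdot Z,\qquad |Z|^2=d^2\Big[\Big(\rho-\frac{\theta}{\rho}\Big)^2+\tau^2\Big].
\ee
\end{lemma}

\begin{proof}
If $T'=T$ take $\tau=0$ and $Z=0$. Otherwise let $\phi$ be the angle between $U$ and $U'$, and put $W=\Pi'U=U-cU'$, where $c=\rho\cos\phi$. By Eq.~(\ref{eq:lift}), $|W|=d=|U|\sin\phi$. Also
\[
W\cdot U=d^2,\qquad W\cdot U'=0,\qquad s\,e\cdot W=1-c,\qquad |\Pi U'|=d/\rho .
\]
From Eqs.~(\ref{eq:lift}) and~(\ref{eq:R}),
\[
p=R\cdot\Pi U',\qquad q=W\cdot M=nd^2+W\cdot R=d^2+R\cdot Y,\qquad Y\equiv W-sd^2e .
\]
This gives the first part of Eq.~(\ref{eq:key}), with $Z=Y+\theta\,\Pi U'$. Now $Y\cdot U=0$, so $Y\cdot\Pi U'=Y\cdot U'=-d^2$. Moreover $|Y|^2=d^2(2c-1+s^2d^2)$. Therefore
\[
|Z|^2=d^2\big(2c-1+s^2d^2-2\theta+\theta^2/\rho^2\big).
\]
This is the second part, with $\tau^2=s^2d^2+2c-1-\rho^2$. The choice $\theta=\rho^2$ shows that this number is indeed nonnegative. Finally $\tau^2+(\rho-1)^2=s^2d^2-2(\rho-c)$, and $c\le\rho$.
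\end{proof}

\subsection{More than one experiment}

\begin{theorem}
\label{thm:main}
Consider independent experiments, Eq.~(\ref{eq:blocks}), and any closed convex $L$.
\begin{itemize}
\item[(i)] If a solution $T$ has $(s_1^2+s_2^2)\,\chi^2(T)<1$, there is no other solution.
\item[(ii)] If any point $B\in L$ has $(2s_1^2+s_2^2)\,\chi^2(B)<1$, there is exactly one solution, and it satisfies the condition in (i).
\end{itemize}
For $s_1=s_2>0$ the constant $1$ in (i) cannot be increased.
\end{theorem}

\begin{proof}
(i) Take any $T'\in L$ different from $T$. Let $p$, $q$ and $d^2$ now denote the sums over experiments of the quantities in Eq.~(\ref{eq:pq}). Let $\rho_i$ be the largest of the $\rho_k$ and $\rho_j$ the smallest, and apply Lemma~\ref{lem:key} to every experiment with
\be
\theta=\rho_i\rho_j>0 .
\ee
The function $\rho-\theta/\rho$ increases from $\rho_j-\rho_i$ to $\rho_i-\rho_j$ on $[\rho_j,\rho_i]$, so
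\be
|Z_k|^2\le d_k^2\big[(\rho_i-\rho_j)^2+\tau_k^2\big].
\ee

We claim that the bracket is at most $s_*^2d^2$ for every $k$. If $\rho_i=\rho_j$ this is immediate from Eq.~(\ref{eq:tau}). Otherwise $i\ne j$, and $(s_id_i+s_jd_j)^2\le s_*^2(d_i^2+d_j^2)$. For $k=i$, the triangle inequality in the plane and Eq.~(\ref{eq:tau}) give
\[
\sqrt{(\rho_i-\rho_j)^2+\tau_i^2}\le\sqrt{(\rho_i-1)^2+\tau_i^2}+|\rho_j-1|\le s_id_i+s_jd_j ,
\]
and the case $k=j$ is the same. For any other $k$ the bracket is at most $(s_id_i+s_jd_j)^2+s_k^2d_k^2\le s_*^2d^2$. This proves the claim.

It follows that $\sum_k|Z_k|^2\le s_*^2d^4$. Summing Eq.~(\ref{eq:key}) and using the Cauchy--Schwarz inequality, we obtain
\be
\label{eq:master}
q+\theta p\ \ge\ \big(1-s_*\chi(T)\big)\,d^2 .
\ee
The right--hand side is positive, and $p\le0$ because $T$ is a solution. Hence $q>0$, so by Eq.~(\ref{eq:sol}) $T'$ is not a solution.

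(ii) Let $\beta=\chi(B)$. Let $T$ be any solution and $\ell=\|T-B\|_T$. Eqs.~(\ref{eq:sol}) and~(\ref{eq:compare}) give
\[
\chi^2(T)+\ell^2\le\|m-B\|_T^2\le\beta^2(1+s_1\ell)^2 .
\]
Maximizing over $\ell$, we find
\be
\label{eq:apriori}
\chi^2(T)\le\frac{\beta^2}{1-s_1^2\beta^2}\,.
\ee
By the hypothesis on $\beta$, every solution thus satisfies the condition in (i).

It remains to prove existence. Replace the data by $B+\lambda(m-B)$ with $0\le\lambda\le1$, and call the resulting map $F_\lambda$. This replaces $\beta$ by $\lambda\beta$, so Eq.~(\ref{eq:apriori}) holds for every fixed point of every $F_\lambda$. By Eq.~(\ref{eq:R}), $|r_k|\le\chi(T)$, and $n_k\ge1-s_1\chi(T)$ is bounded away from zero. By Eq.~(\ref{eq:n}) all these fixed points then lie inside one ball. The Brouwer degree of $A\mapsto A-F_\lambda(A)$ on that ball is independent of $\lambda$. It equals one for $\lambda=0$, where $F_0\equiv B$. So $F_1=F$ has a fixed point.

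Sharpness was shown in Sect.~\ref{sec:pitchfork}.
\end{proof}

Part (ii) also bounds the probability of an ambiguous fit. Suppose that the data are Gaussian, with mean $B\in L$ and covariance $V(B)$. Then $\|\hat m-B\|_B^2$ has a chi-squared distribution with $N_H=\sum_k\dim H_k$ degrees of freedom, and so
\be
\label{eq:prob}
{\rm Prob}\big(\hbox{the number of solutions is not one}\big)\le{\rm Prob}\Big(\chi^2_{N_H}\ge\frac{1}{2s_1^2+s_2^2}\Big).
\ee
For $N_H=200$ and normalization uncertainties of at most $3\%$, this is less than $10^{-10}$, whatever the additive uncertainties.

\subsection{Many experiments}

As experiments are added the total tension grows, and Eq.~(\ref{eq:main}) will eventually fail. One can then still exclude a second solution which describes every experiment reasonably well.

\begin{theorem}
\label{thm:each}
For independent experiments and any closed convex $L$, at most one solution satisfies
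\be
\label{eq:each}
\gamma_k\equiv 3n_k-1-s_k\chi_k>0\qquad\hbox{for all }k .
\ee
The zero on the right cannot be replaced by any negative number.
\end{theorem}

\begin{proof}
Let $T$ and $T'$ be two such solutions. Consider first a single experiment, and note that $n,n'>1/3$. Put $Q=nU$, $Q'=n'U'$ and $D=Q'-Q=R-R'$, and let a bar denote the average of a primed and an unprimed quantity. We have
\[
p+q=D\cdot(U'-U),\qquad nn'(U'-U)=\bar nD-(n'-n)\bar Q,\qquad n'-n=s\,e\cdot D .
\]
Since $|Q|^2+|R|^2=|Q'|^2+|R'|^2=|M|^2$, we also have $D\cdot\bar Q=D\cdot\bar R$. Therefore
\[
nn'(p+q)=\bar n|D|^2-s\,(e\cdot D)(\bar R\cdot D).
\]
The matrix $2DD^\top-|D|^2$ is $|D|^2$ times an orthogonal matrix, so $2(e\cdot D)(\bar R\cdot D)\le(e\cdot\bar R+|\bar R|)|D|^2$. Using $s\,e\cdot\bar R=1-\bar n$ and $|\bar R|\le\bar\chi$, we get
\be
nn'(p+q)\ge\tfrac14(\gamma+\gamma')\,|D|^2 .
\ee
Thus every experiment contributes a nonnegative amount to the total $p+q$, which by Eq.~(\ref{eq:sol}) is at most zero. So all $D_k$ vanish. This gives $n_k=n_k'$, and then $T_k=T_k'$.

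For the last statement let $x\to0$ and $2\epsilon\downarrow1+x$ in Sect.~\ref{sec:pitchfork}. All three solutions then have $n_k\to1/2$ and $s\chi_k\to1/2$, so $\gamma_k\to0$.
\end{proof}

\section{Convergence}
\label{sec:conv}

\subsection{The local rate}

\begin{theorem}
\label{thm:rate}
In an affine fit to independent experiments, every eigenvalue $\lambda$ of the derivative of $F$ at a solution satisfies
\be
\label{eq:rate}
|\lambda|\le s_*\chi,\qquad |\lambda|\le\max_k\tfrac12\big(3|n_k-1|+s_k\chi_k\big).
\ee
In particular, a solution satisfying Eq.~(\ref{eq:main}) is locally attracting.
\end{theorem}

Both bounds are attained by Eq.~(\ref{eq:pitch}) in the limit $x\to0$.

\begin{proof}
Let $J$ be the derivative at the solution $T$. Its range lies in $L_0$, so it is enough to consider $J$ on $L_0$. For $v,v'\in L_0$ put $z_k=\Pi_k(0,v_k)$ and $z_k'=\Pi_k(0,v_k')$, with both projectors taken at $T$. Differentiating $v'^\top V(A)^{-1}(m-F(A))=0$ in the direction $v$ gives
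\[
v'^\top V^{-1}Jv=-\sum_k v_k'^\top V_k^{-1}\big[(n_k-1)v_k+s_k^2(r_k\cdot v_k)T_k\big],
\]
where we used $s_k^2\,r_k\cdot T_k=n_k-1$. By Eq.~(\ref{eq:lift}) and $(0,T_k)=U_k-e_k/s_k$, this equals
\[
\sum_k\big[(1-n_k)\,z_k'\cdot z_k+s_k(e_k\cdot z_k')(R_k\cdot z_k)\big].
\]
Take $v$ to be a complex eigenvector and $v'=v^*$ its conjugate, keeping the dot product bilinear. Normalize $v$ so that the weights $w_k=|z_k|^2$ sum to one. With $\zeta_k=s_k\,e_k\cdot z_k^*$,
\be
\label{eq:lambda}
\lambda=\sum_k\big[(1-n_k)w_k+\zeta_k\,R_k\cdot z_k\big].
\ee
Buzano's inequality~\cite{Buzano} states that $2|\langle a,z\rangle\langle z,b\rangle|\le(|a||b|+|\langle a,b\rangle|)|z|^2$ in any inner product space. It gives $2|\zeta_kR_k\cdot z_k|\le(s_k\chi_k+|1-n_k|)w_k$, and hence the second bound.

For the first bound, note that $\sum_kR_k\cdot z_k=0$ because $T$ is a solution. With $\mu=2\sum_kw_k\zeta_k$ we may therefore write
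\[
\lambda=\sum_kR_k\cdot X_k,\qquad X_k=s_kw_ke_k+(\zeta_k-\mu)z_k .
\]
Expanding gives $|X_k|^2=w_k\big(s_k^2w_k-|\zeta_k|^2+|2\zeta_k-\mu|^2\big)$. Let $g_k=|e_k\cdot z_k|^2\le w_k$, so that $|\zeta_k|^2=s_k^2g_k$ and $|\zeta_j-\zeta_k|^2\le s_*^2(g_j+g_k)$ for $j\ne k$. Then
\begin{align*}
\sum_k|X_k|^2&=\sum_kw_ks_k^2(w_k-g_k)+4\sum_{j<k}w_jw_k|\zeta_j-\zeta_k|^2\\
&\le s_*^2\sum_k(w_k-g_k)+4s_*^2\sum_kw_k(1-w_k)g_k\ \le\ s_*^2 .
\end{align*}
The Cauchy--Schwarz inequality gives $|\lambda|\le s_*\chi$.
\end{proof}

\subsection{A stable cycle}

Given uniqueness, local attraction and Proposition~\ref{prop:nine}, one might expect global convergence for sufficiently consistent data. This is false. Failure of reweighting to converge is familiar in generalized linear models~\cite{Marschner}; the point here is that no bound on $\chi^2$ prevents it.

\begin{theorem}
\label{thm:cycle}
For any $s>0$ and $\delta>0$ there is a two--parameter affine fit to four independent positive measurements, all with $s_k=s$, with the following properties. There is exactly one solution, and it has $\chi^2<\delta$. The iteration started from $t_0=0$ converges to an attracting cycle of period two, on which all predictions are positive.
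\end{theorem}

\begin{proof}
Take $m=(1+x,1-x,1+x,1-x)$ and
\be
T_{1,2}=1-(1-\eta)u_1\pm xu_2,\qquad T_{3,4}=1-(1-\eta)u_2\pm xu_1 ,
\ee
with additive uncertainties $0<\sigma_k\le\eta$. At $u=0$ we have $\chi^2\le4x^2/s^2$. Fix $x>0$ so small that $12x^2<1$ and $4x^2/(1-4x^2)<s^2\delta$. By Theorem~\ref{thm:main}(ii) and Eq.~(\ref{eq:apriori}) there is exactly one solution, with $\chi^2<\delta$, for all $\eta$ and $\sigma_k$.

The first pair of measurements alone determines $u=u^{\rm I}=(0,1)$, and the second pair determines $u=u^{\rm II}=(1,0)$. Let $\Gamma_{\rm I}$ and $\Gamma_{\rm II}$ be the $2\times2$ covariance matrices of these two determinations. They are linear in the variances $\sigma_k^2+s^2A_k^2$ of the respective pair. The combined fit is
\be
\label{eq:comb}
F=u^{\rm I}+\Gamma_{\rm I}(\Gamma_{\rm I}+\Gamma_{\rm II})^{-1}(u^{\rm II}-u^{\rm I}).
\ee

At $u^{\rm II}$ the predictions are $(\eta,\eta,1+x,1-x)$. So for $A=T(u)$, with $\xi=\eta+|u-u^{\rm II}|$ small, $\Gamma_{\rm I}$ is $O(\xi^2)$ and its derivative in $u$ is $O(\xi)$. The matrix $\Gamma_{\rm II}$, its inverse and its derivative stay bounded. Hence
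\[
|F(u)-u^{\rm I}|\le c\,\xi^2,\qquad |F'(u)|\le c\,\xi ,
\]
with $c$ depending only on $x$ and $s$. The same holds with I and II exchanged.

For small $\eta$, $F$ therefore maps each of the closed discs of radius $4c\eta^2\le\eta$ about $u^{\rm I}$ and $u^{\rm II}$ into the other, and contracts distances by a factor of at least two. So the discs contain a two-cycle which attracts all their points. On the discs every prediction is at least $\min(\eta,1-x)-O(\eta^2)>0$.

Finally fix such an $\eta$, and put $\sigma_3=\sigma_4=\eta$. When $t_0=0$ only the additive uncertainties enter Eq.~(\ref{eq:comb}). The first fit then tends to $u^{\rm I}$ as $\sigma_1=\sigma_2\to0$, so for small $\sigma_1=\sigma_2$ it lies in the first disc.
\end{proof}

Each fit on the cycle predicts an almost vanishing value for one pair of measurements. That pair is then assigned an almost vanishing uncertainty, and it dictates the next fit. The example needs very unequal additive uncertainties, and the cycle would be easy to notice in practice.

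\subsection{Two convergent iterations}

One remedy is to start from $t_0=m$, as is done in Ref.~\cite{BDDJ}. The first fit then has the d'Agostini bias, but for sufficiently consistent data it lies in the right basin.

\begin{theorem}
\label{thm:data}
Let $L$ be closed and convex, and let $C$ and $S$ have a multiplier bound $\hat s$ (for independent experiments, $\hat s=s_1$). If a solution $T$ has $\kappa\equiv\hat s\chi(T)\le0.3$, the iteration started from $t_0=m$ converges to $T$ geometrically.
\end{theorem}

\begin{proof}
Let $y=V(T)^{-1}(m-T)$. For any $A$ put $a=A-T$. By Eq.~(\ref{eq:sol}), $T$ is the point of $L$ nearest to $T+V(A)y$ in the $A$-norm. Projection on a convex set does not increase distances, so
\[
\|F(A)-T\|_A\le\|(V(A)-V(T))y\|_A=\|\nu\circ a+\mu\circ A\|_A ,
\]
where $\nu=S(T\circ y)$ and $\mu=S(a\circ y)$. Here $|\nu|_S^2\le y^\top V(T)y=\chi^2$. By Eq.~(\ref{eq:compare}),
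\[
|\mu|_S^2=y^\top(\mu\circ a)\le\chi\,\|\mu\circ a\|_T\le\kappa\,|\mu|_S\|a\|_T .
\]
Since $\|\mu\circ A\|_A\le|\mu|_S$ by Eq.~(\ref{eq:nuis}), we obtain, for any value of $\kappa$,
\be
\label{eq:step}
\|F(A)-T\|_A\le\kappa\,\big(\|a\|_A+\|a\|_T\big).
\ee

Suppose that $\|a\|_T\le\chi$, as is the case for $A=m$. Eq.~(\ref{eq:compare}) gives $\|a\|_A\le\|a\|_T/(1-\kappa)$, and $\|x\|_T\le(1+\kappa)\|x\|_A$ for all $x$. So for $\kappa\le0.3$,
\[
\|F(A)-T\|_T\le\kappa(1+\kappa)\Big(1+\frac1{1-\kappa}\Big)\|a\|_T\le0.95\,\|a\|_T .
\]
The result follows by induction.
\end{proof}

We do not claim that $0.3$ is optimal. The whole range of Eq.~(\ref{eq:main}) is covered by a second remedy, which is to update $t_0$ after every gradient step instead of after every complete fit. Let $P$ be the projector on $L_0$ which is orthogonal for the norm $|\cdot|_C$, and iterate
\be
\label{eq:grad}
A\mapsto A+h\,P\,CV(A)^{-1}(m-A).
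\ee
The vector $CV(A)^{-1}(m-A)$ has blocks $m_k-n_k(A)A_k$, so no new matrix has to be inverted during the iteration.

\begin{theorem}
\label{thm:grad}
Suppose that an affine fit to independent experiments has a solution $T$ with $s_*\chi<1$, and that $0<h<2(1-s_*\chi)/(1+s_1\chi)^2$. Then the iteration Eq.~(\ref{eq:grad}) converges to $T$ geometrically from every starting point in $L$.
\end{theorem}

\begin{proof}
Take $C=1$ and call the current point $T'$, so that the next one is $T'+hPr'$. Since $p=0$, Eq.~(\ref{eq:master}) gives $(T-T')\cdot r'=q\ge(1-s_*\chi)d^2$.

In each experiment the operator $\Pi'-\Pi$ has norm $\sin\phi=d_k/|U_k|$. Also $|m_k-T_k|\le s_k|U_k|\chi_k$, because the largest eigenvalue of $V_k(T)$ is $s_k^2|U_k|^2$. Hence
\[
|r_k'-r_k|\le|(\Pi_k'-\Pi_k)M_k|\le d_k\,|M_k|/|U_k|\le(1+s_1\chi)\,d_k .
\]
Since $Pr=0$, it follows that
\[
|T'+hPr'-T|^2\le|T'-T|^2-h\big[2(1-s_*\chi)-h(1+s_1\chi)^2\big]d^2 .
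\]
The rest is the standard argument for gradient methods. The iterates stay in a bounded set, on which $V(T')$ is bounded. So $d^2$ is at least a fixed positive multiple of $|T'-T|^2$, and the distance to $T$ decreases geometrically.
\end{proof}

This iteration can be slow when normalization uncertainties dominate. By Theorem~\ref{thm:rate} one may return to ordinary $t_0$ steps once sufficiently close to $T$.

\section{General Multiplicative Uncertainties}
\label{sec:general}

It was suggested in Ref.~\cite{t0} that the method be extended to all multiplicative systematics, which means an arbitrary $S$. Whether a uniqueness threshold survives depends on an algebraic property of the space $\cA$ of relative shifts.

\begin{theorem}
\label{thm:general}
Fix a positive semidefinite matrix $S$, with range $\cA$.
\begin{itemize}
\item[(i)] If $\cA$ is closed under componentwise multiplication, there is a multiplier bound valid for all diagonal $C$. For any multiplier bound $\hat s$ and any closed convex $L$, a solution with $9\hat s^2\chi^2<1$ is the only solution.
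\item[(ii)] If $\cA$ is not closed under componentwise multiplication, then for every $\delta>0$ there is a one--parameter affine fit, with positive data and $C$ a multiple of the identity, which has two distinct solutions with $\chi^2<\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For diagonal $C$ we have $|\nu\circ x|_C\le\max_i|\nu_i|\,|x|_C$. Since $\cA$ is finite dimensional, Eq.~(\ref{eq:mult}) holds with a constant depending only on $S$.

Let $T$ be a solution with $\kappa=\hat s\chi<1/3$. Let $A$ be any solution, and put $a=A-T$ and $\alpha=\|a\|_A$. Since $A$ is the projection of $m$ on $L$ in the $A$-norm, and $T\in L$,
\[
\alpha\le\|m-T\|_A\le(1+\hat s\alpha)\chi .
\]
Hence $\hat s\alpha\le\kappa/(1-\kappa)<1/2$. Eq.~(\ref{eq:compare}) then gives $\|a\|_T\le\alpha/(1-\hat s\alpha)\le2\alpha$. So Eq.~(\ref{eq:step}) gives $\alpha\le3\kappa\alpha$, and $\alpha=0$.

(ii) By polarization there is a $\nu\in\cA$ with $\nu\circ\nu\notin\cA$. We can thus choose $y$ with $Sy=0$ and $y^\top(\nu\circ\nu)=-|\nu|_S^2$. Let $\one=(1,\dots,1)$, and take
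\[
C=\sigma^2,\qquad L=\{\one+u\nu:u\in\RR\},\qquad m=\one+b\,\sigma^2y .
\]
With $V_u=V(\one+u\nu)$, the $t_0$ map is $u\mapsto b\,f(u)$, where
\[
f(u)=\sigma^2\,\frac{\nu^\top V_u^{-1}y}{\nu^\top V_u^{-1}\nu}\,.
\]
Since $V_0y=\sigma^2y$ and $\nu^\top y=0$, the point $u=0$ is a solution, with $\chi^2=b^2\sigma^2y^\top y$. The derivative of $V_uy$ at $u=0$ is $S(\nu\circ y)$, so
\[
f'(0)=-\frac{\nu^\top(\sigma^2+S)^{-1}S(\nu\circ y)}{\nu^\top(\sigma^2+S)^{-1}\nu}\ \longrightarrow\ -\frac{y^\top(\nu\circ\nu)}{|\nu|_S^2}=1\qquad(\sigma\to0).
\]
Fix $\sigma$ so small that $f'(0)>1/2$, $4\sigma^2y^\top y<\delta$ and $2\sigma^2\max_i|y_i|<1$. For small $u\ne0$ choose $b=u/f(u)$, which lies in $(0,2)$. Then $u$ is a second solution and the data are positive. As $u\to0$ the values of $\chi^2$ at both solutions tend to $\sigma^2y^\top y/f'(0)^2<\delta$.
\end{proof}

The subspaces of $\RR^N$ closed under multiplication are those spanned by the indicator vectors of disjoint sets of points. A threshold independent of the diagonal additive errors therefore exists exactly when the multiplicative uncertainties amount to normalizations of disjoint groups of data, with a nonsingular correlation matrix between the groups. A group may be a single point, so every invertible $S$ qualifies, although $\hat s$ can be large when $S$ is nearly singular. By contrast, a single systematic $S=\beta\beta^\top$ admits no such threshold if the $\beta_i$ take two different nonzero values.

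\section{Application to Global Fits}
\label{sec:app}

To see the size of the thresholds we use the normalization uncertainties tabulated in Ref.~\cite{t0}, treating them as independent overall normalizations. If the two largest are $3.2\%$, as for BCDMS, Eq.~(\ref{eq:main}) allows a total tension of up to $488$. With the CHORUS values of $8.7\%$ and $7.9\%$ the limit is $72$, and adding E605, at $15\%$, lowers it to $33$. Theorem~\ref{thm:main} is thus best suited to combinations of precisely normalized data.

For larger collections one can use instead the test
\be
\label{eq:test}
3|n_k-1|+s_k\chi_k<2\qquad\hbox{for all }k .
\ee
By Theorems~\ref{thm:each} and~\ref{thm:rate}, a solution of an affine fit which passes this test is locally attracting, and no other solution passes it. Table~\ref{tab:limits} shows that the test is mild except for the largest uncertainties.

\begin{table}[h]
\centering
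\begin{tabular}{|l|c|c|c|c|c|}
\hline
Data set & NMC & BCDMS & E866 & CHORUS & E605\\
\hline
$s_k$ (\%) & 2.0 & 3.2 & 6.5 & 8.7 & 15.0\\
\hline
Allowed $\chi_k^2$ & 8800 & 3100 & 610 & 280 & 53\\
\hline
\end{tabular}
\caption{\small Values of $\chi_k^2$, or of the tension of experiment $k$, up to which Eq.~(\ref{eq:test}) is guaranteed when the fitted normalization is within two standard deviations of one. The entries are $(2/s_k-6)^2$, rounded down.}
\label{tab:limits}
\end{table}

These numbers are only illustrative, since we have not performed a parton fit. The theorems require a convex set of predictions. They apply to the combination of cross sections on a common grid, and to fits of structure functions with a linear basis of parton distributions. For neural network parametrizations, or for hadronic observables quadratic in the parton distributions, they apply only to the linearized problem.

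\section{Conclusions}

We have studied whether self--consistency determines the result of a linear $t_0$ fit. For independent experiments with overall normalization uncertainties it does whenever a solution has $\chi^2$, or tension, below $1/(s_1^2+s_2^2)$. For $s_1=s_2$ the worst case is already reached by two measurements and a sum rule, so a larger fit never needs a lower threshold. Above the threshold, a test on each experiment separately still excludes a second well--fitting solution.

Reaching the solution is a separate matter. The iteration from $t_0=0$ can cycle for arbitrarily consistent data. The iteration from $t_0=m$ converges if $s_1\chi\le0.3$. In affine fits, updating $t_0$ at every gradient step, with a small enough step size, converges throughout the range Eq.~(\ref{eq:main}). For systematics which change the shape of the data a threshold independent of the additive errors need not exist, so it is prudent to repeat such fits from more than one starting point. The sharp threshold for $s_1\ne s_2$, and the extension to nonlinear theories, remain open.

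\end{document}
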